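# Validating a Q-Function Is Cheaper Than Learning Its Critic: Minimax Rates for Offline Q-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuning value-based reinforcement learning offline requires choosing among candidate Q-functions from held-out transitions. Miyaguchi (2026) formalized this task as PAC Q-selection and solved it by learning a critic, leaving open both lower bounds and efficient selectors with leading constant one. We determine the minimax error of PAC Q-selection, up to logarithmic factors, for **every** kernel critic class and for Hölder classes, with an arbitrary unknown behavior distribution. The rate is attained with leading constant one, in polynomial time, by the **Balanced Residual Estimator (BRE)**. It is often polynomially faster than the rate at which any critic can be learned: over bounded kernels, accuracy $\epsilon$ costs $\Theta(\epsilon^{-3})$ samples, whereas learning the critic costs order $\epsilon^{-4}$.

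## 1 INTRODUCTION

Hold-out validation works in supervised learning because checking a predictor takes far fewer samples than training it. In offline reinforcement learning (RL), this is unclear. The natural loss of a Q-function is its Bellman residual, and the squared temporal-difference (TD) error overestimates the squared residual by a candidate-dependent variance.

The usual remedy is to learn a second function, a *critic*, that approximates the residual. The Duality-based Residual Estimator (DRE) of Miyaguchi (2026) does so and also tunes the critic automatically. Validation then becomes a regression problem as hard as the original one. If the critic class $\mathcal F$ is approximated to accuracy $d_N$ by $N$-dimensional spaces, the resulting guarantee from $m$ samples is at best of order $\min_N(d_N^2+N/m)^{1/2}$.

We show that the true cost of validation is instead $\rho_m(\mathcal F)$, where

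$$
\rho_m(\mathcal F)^2:=\min_{1\le N\le m}\Big\{d_N^2+\frac{\mathscr V_N}{m}\Big\},\qquad \mathscr V_N:=\sqrt N+\sum_{n=0}^N d_n^2. \tag{1}
$$

Specifically,

1. BRE attains (1) for every critic class, with leading constant one and with automatic selection among classes, and
2. for every kernel class and every Hölder ball, no selector improves on (1) by more than logarithmic factors, whatever fixed leading constant it is allowed.

The method rests on one identity. Let $e$ be the vector of TD errors and $\boldsymbol\Delta$ its conditional mean given the sampled state-action pairs $x_{1:m}$. If $M\succeq0$ has unit diagonal and depends only on $x_{1:m}$, then

$$
\mathbb E[e^\top(I-M)e\mid x_{1:m}]=|\boldsymbol\Delta|^2-\boldsymbol\Delta^\top M\boldsymbol\Delta. \tag{2}
$$

The unit diagonal removes all the unknown variances. Positive semidefiniteness makes the bias one-sided even when the critic class is wrong. We construct, for any sample, such an $M$ that nearly annihilates the whole class.

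Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the method, Section 6 the results, and Section 7 their limits. The appendices contain the proofs.

## 2 PREVIOUS WORK

Regression-based validation (Antos et al., 2008; Farahmand and Szepesvári, 2011; Zitovsky et al., 2023) and DRE pay the estimation error of a critic. The kernel loss of Feng et al. (2019) avoids this, but measures a weaker, kernel-dependent norm. From DRE we take the PAC framework, the clipped dual objective, and the idea of maximizing lower confidence bounds over configurations.

Tournament methods build critics from the candidates. Their guarantees need stronger coverage (Xie and Jiang, 2021), matrix conditioning (Liu et al., 2025), or coercivity or estimated occupancy ratios (van der Laan et al., 2026). Without a critic class, hardness is known (Duan et al., 2021; Foster et al., 2022; Jia et al., 2024), but those results do not give the rate for a given class. Our hard instances use the over-coverage idea of Foster et al.

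Several ingredients come from statistics. The term $\sqrt N/m$ is the signal-detection rate (Baraud, 2002; Ingster and Suslina, 2003). Quadratic forms that cancel heteroscedastic noise go back to Rao (1970). The leave-out theory of Kline et al. (2020) requires leverages bounded away from one, which an arbitrary behavior distribution does not provide. The exponent $\alpha/D$ in Table 1 is familiar from variance estimation on grids (Cai et al., 2009). Recent random-design results (Aronow and Lopatto, 2026; Dobriban et al., 2026) assume constant variance, which TD errors lack. Kong and Valiant (2018) estimate the signal strength of a linear model from fewer samples than learning needs, and show that this fails without covariance assumptions.

Our moment matching follows Wu and Yang (2019). The matrix $M$ is a vector coloring in the sense of discrepancy theory (Nikolov, 2013), and its construction is a deterministic analogue of the walk of Lovett and Meka (2015). To our knowledge, the characterization (1) for arbitrary kernels and designs is new.

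Table 1: Learning a Critic versus Selecting a Q-Function († up to one logarithmic factor)

| Critic class | Error of learning the critic | Minimax error of Q-selection |
|---|---|---|
| Bounded kernels, worst case | $m^{-1/4}$ | $m^{-1/3}$ |
| Features in the unit ball of $\mathbb R^D$, $D\le\sqrt m$ | $\sqrt{D/m}$ | $D^{1/4}/\sqrt m$ |
| $\alpha$-Hölder on $[0,1]^D$, $\alpha\ge D/4$ | $m^{-\alpha/(2\alpha+D)}$ | $m^{-2\alpha/(4\alpha+D)}$ |
| $\alpha$-Hölder on $[0,1]^D$, $\alpha<D/4$ | $m^{-\alpha/(2\alpha+D)}$ | $m^{-\alpha/D}$ † |
| Unrestricted features in $\mathbb R^D$, $D\le m$ | $\sqrt{D/m}$ | $\sqrt{D/m}$ † |

## 3 PRELIMINARIES

### 3.1 Definitions

**Basic Notation.** $|v|$ is the Euclidean norm, and $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

**MDP and Data.** Consider a Markov decision process (MDP) with state-action space $\mathcal X$, rewards in $[-1,1]$, discount $\gamma\in(0,1)$ and initial distribution $p_1$. The target policy $\pi$ has value $J^\pi$ and discounted occupancy measure $\mu^\pi$, of mass $1/(1-\gamma)$. The held-out data are $m$ i.i.d. transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu_{\rm b}$, where $\mu_{\rm b}$ is unknown. The norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mu_{\rm b})$. Put $w^\pi=\mathrm d\mu^\pi/\mathrm d\mu_{\rm b}$ and $\bar w^\pi=w^\pi/\|w^\pi\|_2$.

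**Bellman Residual.** The TD errors of $q$ are $e_i=q(x_i)-r_i-\gamma\mathbb E_{a'\sim\pi(s_i')}q(s_i',a')$. Let $\Delta q(x)=\mathbb E[e_i\mid x_i=x]$, $\boldsymbol\Delta=(\Delta q(x_i))_{i\le m}$ and $R(q)=\|\Delta q\|_2$. The estimate $\mathscr J(q)=\mathbb E_{s\sim p_1,a\sim\pi(s)}q(s,a)$ satisfies (Miyaguchi, 2026, Lemma C.1)

$$
\mathscr J(q)-J^\pi=\langle\Delta q,w^\pi\rangle. \tag{3}
$$

**Critic Classes.** A critic class $\mathcal F$ is a set of real functions on a feature space $\mathcal U$. Each problem instance comes with a known map $\mathcal X\to\mathcal U$, through which critics act on $\mathcal X$. A *kernel class* is $\{\langle\theta,\phi(\cdot)\rangle_{\mathcal H}:\|\theta\|_{\mathcal H}\le1\}$, where $\phi$ maps $\mathcal U$ into a Hilbert space. The radius is absorbed into $\phi$, which may be unbounded.

**Widths.** The $n$-th width of $\mathcal F$ is

$$
d_n:=\min\Big\{1,\ \sup_{k\ge1}\ \sup_{u_1,\dots,u_k\in\mathcal U}\ \inf_{V}\ \sup_{f\in\mathcal F}\frac{\operatorname{dist}\big((f(u_i))_{i\le k},V\big)}{\sqrt k}\Big\},
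$$

where $V$ ranges over subspaces of $\mathbb R^k$ of dimension at most $n$. For a kernel class, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix divided by $k$, padded with zeros. The infimum is then $\sqrt{\lambda_{n+1}}$, attained by the top eigenspace.

### 3.2 Assumptions

The first two assumptions are those of Miyaguchi (2026).

**Assumption 3.1.** $\mu^\pi\ll\mu_{\rm b}$ and $\|w^\pi\|_2<\infty$.

**Assumption 3.2.** The candidate set $\widehat{\mathcal Q}$ is fixed and consists of at most $K$ functions bounded by $C_Q$. Hence $|e_i|\le B:=1+2C_Q$.

**Assumption 3.3 (completeness).** For each $q\in\widehat{\mathcal Q}$, the residual $\Delta q$ agrees $\mu_{\rm b}$-almost everywhere with a member of $\mathcal F$.

DRE's completeness condition is imposed on $\Delta q/R(q)$. For a convex symmetric class it implies Assumption 3.3 with $B\mathcal F$. The unnormalized form is the one that follows from smoothness of $q$ and of its Bellman backup. Our upper bound also covers approximate completeness and, for kernels, realizability of $\bar w^\pi$.

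## 4 PROBLEM FORMULATION

**Definition 4.1 (Miyaguchi, 2026).** A selector with output $\widehat q\in\widehat{\mathcal Q}$ is $(\kappa,\epsilon,\delta)$-PAC on an instance if, with probability at least $1-\delta$,

$$
|\mathscr J(\widehat q)-J^\pi|\le\|w^\pi\|_2\Big(\kappa\min_{q\in\widehat{\mathcal Q}}R(q)+\epsilon\Big). \tag{4}
$$

Fix $\gamma$, $C_Q\ge2$, $K\ge2$ and $\delta\le1/4$. For $\kappa\ge1$, let $\epsilon^*_{m,\kappa}(\mathcal F)$ be the infimum of the $\epsilon$ for which one selector is $(\kappa,\epsilon,\delta)$-PAC on all instances satisfying Assumptions 3.1–3.3. The state-action space and its map into $\mathcal U$ are part of the instance. Selectors may be randomized and may know $p_1$.

**Question 4.1.** *What is $\epsilon^*_{m,\kappa}(\mathcal F)$?*

**Question 4.2.** *Can it be attained with $\kappa=1$, efficiently, and without knowing which critic class is correct?*

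## 5 METHOD

A configuration is a pair $\xi=(\mathcal F,N)$ with $1\le N\le m$. Given a finite set $\Xi$ of configurations, put $\ell=\ln(18K|\Xi|/\delta)$. The selector returns a minimizer $\widehat q$ of the score $\widehat R(q)$ computed below.

**Algorithm 1** Balanced Residual Estimator

```
procedure BRE(q, data; Ξ, δ)
    for ξ = (F, N) in Ξ do
        M   ← balance(F, N; x_1, ..., x_m)       (Section 5.1)
        S_ξ ← balanced score of q                (Eq. 6)
        if F is a kernel class then
            S_ξ ← max{S_ξ, dual score of q}      (Eq. 7)
    return max over ξ of S_ξ
```

### 5.1 First Step: Balancing

Start from $M=0$, and call an index $i$ *open* while $M_{ii}<1$. Let $N_j=\lfloor N/2^j\rfloor$. Run stages $j=0,1,\dots$, up to and including the first one with $N_j=0$. Stage $j$ has two parts.

1. Let $I_j$ be the current open set. Choose a subspace $V_j\subset\mathbb R^{I_j}\subset\mathbb R^m$ of dimension at most $N_j$ that best approximates $\mathcal F$ on the points indexed by $I_j$.
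2. For two units of time, let $\mathrm dM/\mathrm dt=O_t-P_t$. Here $O_t$ is the coordinate projection onto the indices open at time $t$, and $P_t$ is the orthogonal projection onto $O_tV_j$.

High-leverage points stay open and are passed to later stages, where they are balanced against coarser subspaces.

**Proposition 5.1.** *For any sample, the final matrix is positive semidefinite with unit diagonal. It satisfies $\|I-M\|_F\le7\sqrt N$ and $\|M\|\le2\log_2(4N)$. If $f\in\mathcal F$ and $\mathbf f=(f(x_i))_i\in[-B,B]^m$, then*

$$
\mathbf f^\top M\mathbf f\le2B^2\Big(md_N^2+12\sum_{n=0}^Nd_n^2\Big). \tag{5}
$$

The derivative changes only when an index closes or a stage ends. For kernels, the construction therefore takes $O(\log(2N))$ eigendecompositions and $O(m)$ projections, and the result is shared by all candidates. Suboptimal subspaces may be used, with $d_n$ replaced by a nonincreasing bound on their error. For Hölder balls we use piecewise polynomials.

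### 5.2 Second Step: Scoring

The next result is a high-probability form of (2). It allows an offset $g$, which is zero except in Section A.2.

**Proposition 5.2.** *Let $g\in\mathbb R^m$ and a unit-diagonal $M\succeq0$ be determined by $x_{1:m}$. Put*

$$
T=|e|^2-(e-g)^\top M(e-g),\qquad y=\boldsymbol\Delta-g,\qquad \sigma=C_0B\sqrt{\ell(1+\|I-M\|_F)/m},
$$

*where $C_0$ is a large enough universal constant. With probability at least $1-8e^{-\ell}$,*

$$
R(q)-\sqrt{2y^\top My/m}-\sigma\ \le\ \sqrt{T_+/m}\ \le\ R(q)+\sigma .
$$

Accordingly, the *balanced score* is

$$
\sqrt{[e^\top(I-M)e]_+/m}-\sigma. \tag{6}
$$

For kernels we add a second score, which preserves the double robustness of DRE. Let $(\lambda_n,v_n)$ be the orthonormal eigenpairs of the sample Gram matrix divided by $m$. Define

$$
A=\sum_{n\le N}\min\{1,\lambda_n\}v_nv_n^\top,\qquad E=\Big\{\sum_{n\le N}a_nv_n:\ \sum a_n^2\le1,\ \sum a_n^2/\lambda_n\le1\Big\},
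$$

with $a_n=0$ whenever $\lambda_n=0$. The *dual score*, computed by a convex program, is

$$
m^{-1/2}\Big\{\max_{v\in E}e^\top v-C_0B\sqrt{\ell(1+\operatorname{tr}A)}\Big\}. \tag{7}
$$

**Proposition 5.3.** *With probability at least $1-8e^{-\ell}$, the dual score is at most $R(q)$ and, if $\bar w^\pi\in\mathcal F$, at least*

$$
|\langle\Delta q,\bar w^\pi\rangle|-CB\big(d_N+\sqrt{\mathscr V_N\ell/m}+\|\bar w^\pi\|_\infty\sqrt{\ell/m}\big).
$$

## 6 RESULTS

**Definition 6.1 (approximation error).** $\mathscr E(\mathcal F):=\max_{q\in\widehat{\mathcal Q}}\inf\|\Delta q-f\|_2$, where the infimum is over $f\in\mathcal F$ with $|f|\le B$ almost everywhere. It vanishes under Assumption 3.3.

**Definition 6.2 (interpolation numbers).** $\tau_n$ is the supremum of the $\tau\le1$ for which some $u_1,\dots,u_n\in\mathcal U$ satisfy
$$[-\tau,\tau]^n\subset\{(f(u_i))_{i\le n}:f\in\mathcal F\},$$
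and is zero if no positive $\tau$ qualifies. For an integer $a\ge1$, the class is *$a$-regular* if $\tau_1\ge1/a$ and $\tau_n\ge d_{an}/a$ for all $n\ge1$.

**Lemma 6.1.** *Every kernel class with $\sup_u\|\phi(u)\|_{\mathcal H}\ge1$ is $4$-regular.*

The condition only fixes the scale. Any other nonzero kernel class is $a$-regular for some $a$.

**Theorem 6.1 (upper bound).** *Under Assumption 3.2, with probability at least $1-\delta$, the BRE selector satisfies $R(\widehat q)\le\min_{q\in\widehat{\mathcal Q}}R(q)+\epsilon$, where*

$$
\epsilon=C\min_{(\mathcal F,N)\in\Xi}\Big\{\sqrt{\ln(4N)}\,\mathscr E(\mathcal F)+Bd_N+B\sqrt{\mathscr V_N\ell/m}\Big\}.
$$

*If Assumption 3.1 also holds, it is $(1,\epsilon,\delta)$-PAC. In this PAC statement, the first term may be replaced by $B\|\bar w^\pi\|_\infty\sqrt{\ell/m}$ for any kernel class containing $\bar w^\pi$.*

**Theorem 6.2 (lower bound).** *There is $c>0$, depending only on $\gamma$, such that for every class $\mathcal F$, every $\kappa\ge1$ and all $m,n\ge1$,*

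$$
\epsilon^*_{m,\kappa}(\mathcal F)^2\ \ge\ c\max\left\{\min\Big\{\tau_n^2,\frac{\sqrt n}{m}\Big\},\ \frac{\tau_n^2\min\{1,n/m\}}{\kappa^2\ln^2(2n)}\right\}.
$$

### 6.1 Answers to Research Questions

**Question 4.1.** The two theorems match for all regular classes.

**Corollary 6.1 (minimax rate).** *If $\mathcal F$ is $a$-regular, then, with $c>0$ depending only on $\gamma$ and $a$,*

$$
\frac{c\,\rho_m(\mathcal F)}{\kappa\ln^{3/2}(2m)}\ \le\ \epsilon^*_{m,\kappa}(\mathcal F)\ \le\ CB\sqrt{\ln(18K/\delta)}\ \rho_m(\mathcal F).
$$

By Lemma 6.1, this holds for every normalized kernel with the same constants. In the following cases the gap narrows or disappears.

**Corollary 6.2.** *Treat $\gamma,C_Q,K,\delta,\kappa$ as constants.*

1. *For the linear kernel on the unit ball of a Hilbert space of dimension $D\le\infty$, $\epsilon^*_{m,\kappa}\asymp\min\{D^{1/4}m^{-1/2},m^{-1/3}\}$.*
2. *For a fixed $\alpha$-Hölder ball on $[0,1]^D$, $\epsilon^*_{m,\kappa}\asymp m^{-2\alpha/(4\alpha+D)}$ if $\alpha\ge D/4$. If $\alpha<D/4$, then $m^{-\alpha/D}/\ln(2m)\lesssim\epsilon^*_{m,\kappa}\lesssim m^{-\alpha/D}$.*
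3. *For the linear kernel on all of $\mathbb R^D$ with $D\le m$, $\sqrt{D/m}/\ln(2D)\lesssim\epsilon^*_{m,\kappa}\lesssim\sqrt{D/m}$.*

To see what this means for tuning, take the Hölder model. Suppose the best candidate trained on $n$ transitions has residual of the regression order $n^{-\alpha/(2\alpha+D)}$. Both exponents in part 2 exceed $\alpha/(2\alpha+D)$. For some $\eta>0$, a validation set of size $n^{1-\eta}$ therefore gives $R(\widehat q)=(1+o(1))\min_qR(q)$. As in supervised learning, a vanishing fraction of the data suffices.

**Question 4.2.** The answer is yes. Theorem 6.1 has $\kappa=1$, and Algorithm 1 runs in polynomial time for kernel and Hölder classes. Incorrect classes in $\Xi$ affect the bound only through $\ln|\Xi|$. The widths need not be known, since it suffices to include $N=m$ and the powers of two below it.

### 6.2 Proof Sketch

Every score is a lower confidence bound on $R(q)$, whether or not its class is correct. For a correct class, (5) shows that the balanced score is also nearly tight. The maximum over configurations inherits both properties, which gives Theorem 6.1.

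For Theorem 6.2, we divide part of the state space into $n$ cells. On each cell, exactly one of two candidates has a nonzero residual, with a random sign. A single transition from a cell does not reveal which candidate that is, and this yields the term $\sqrt n/m$. We then choose the unknown cell probabilities so that repeated visits are also uninformative, although one candidate is wrong on far more probability mass. This yields the second term. A hidden layer of states steers $\pi$ to where that candidate is wrong, converting its residual into an error in $\mathscr J$.

## 7 CONCLUSION

The cost of offline Q-selection is governed by $\sqrt N+\sum_{n\le N}d_n^2$, in place of the dimension $N$ that governs learning a critic. For kernel critics, this settles the lower-bound problem of Miyaguchi (2026) up to logarithms, and gives an efficient selector with $\kappa=1$.

The bounds need not match for irregular classes, and we have not optimized their dependence on $\gamma$. The analysis requires independent transitions. In the hard instances, some states that $\pi$ never visits lead outside the support of the data, so stronger coverage assumptions may permit faster rates.

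## A ADDITIONAL RESULTS AND DISCUSSIONS

### A.1 Critics Cannot Be Learned at the Validation Rate

**Proposition A.1.** *Let $0<\tau<\tau_n$. For any rule that produces a critic $\widehat f$ from $m$ transitions, there is an instance satisfying Assumptions 3.1–3.3, with a candidate $q$, such that $R(q)=\tau$ and*

$$
\mathbb E\,\frac{\langle\Delta q,\widehat f\rangle}{\max\{1,\|\widehat f\|_2\}}\le\tau^2\sqrt{2m/n}.
$$

*Proof.* Take $n$ absorbing states whose features are interpolation points, with $\mu_{\rm b}$ and $p_1$ uniform and $q=0$. State $c$ pays $\pm1$ with mean $-\tau\eta_c$, where the $\eta_c$ are independent uniform signs. By Cauchy–Schwarz, the posterior mean of the objective is at most $\tau\{n^{-1}\sum_c\mathbb E[\eta_c\mid\text{data}]^2\}^{1/2}$.

Let $P_\pm$ be the data laws given $\eta_c=\pm1$ and the other signs. Revealing the other signs only increases the second moment of the posterior mean, which then equals

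$$
\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\frac{2m\tau^2}{n}.
$$

Jensen's inequality finishes the proof. □

Thus DRE's objective, evaluated at any learned critic, can miss half of a residual of order $\max_n\min\{\tau_n,\sqrt{n/m}\}$. This is the middle column of Table 1.

### A.2 Other Critics and Other Residuals

A critic $f$ with $|f|\le B$, fitted on independent data by any method, can serve as the offset in Proposition 5.2. With $M=I$, the statistic is the held-out loss of Antos et al. (2008). Together with (F3) below, the proposition gives a lower confidence bound on $R(q)$ that is tight to within $C(\|\Delta q-f\|_2+B\sqrt{\ell/m})$. Neural critics can therefore be added to $\Xi$ while keeping $\kappa=1$.

The residual inequality in Theorem 6.1 uses only that the $e_i$ are bounded and conditionally independent. It applies unchanged to the Bellman optimality residual.

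## B PROOFS FOR SECTION 5

Let $\zeta=e-\boldsymbol\Delta$. Given $x_{1:m}$, its coordinates are independent and centered, and each lies in an interval of length $2B$. Let $v$ and $A$ be determined by $x_{1:m}$, and let $h$ be a fixed bounded function. For $\ell\ge1$, each of the following holds with probability at least $1-2e^{-\ell}$.

- **(F1)** $|\zeta^\top v|\le B\sqrt{2\ell}\,|v|$, by Hoeffding's inequality.
- **(F2)** $|\zeta^\top A\zeta-\mathbb E[\zeta^\top A\zeta\mid x_{1:m}]|\le CB^2\ell\|A\|_F$, by the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- **(F3)** $\big|\{m^{-1}\sum_ih(x_i)^2\}^{1/2}-\|h\|_2\big|\le2\|h\|_\infty\sqrt{\ell/m}$ (Miyaguchi, 2026, Lemma E.5).

### B.1 Proof of Proposition 5.1

The matrix $O_t-P_t$ is an orthogonal projection supported on the open indices. Hence $M\succeq0$, and a diagonal entry stays at one after reaching it. There are at most $\log_2(4N)$ stages, which gives the bound on $\|M\|$.

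Suppose $i$ is still open after stage $j$. Then $\int(1-(P_t)_{ii})\,\mathrm dt<1$ over that stage, so $\int(P_t)_{ii}\,\mathrm dt>1$. Since $\int\operatorname{tr}P_t\,\mathrm dt\le2N_j$, we obtain

$$
|I_{j+1}|\le2N_j\le4N_{j+1}+2.
$$

In particular, nothing is open after the last stage, so $M$ has unit diagonal.

Off the diagonal, $I-M$ equals $\int P_t\,\mathrm dt$, integrated over all stages. Therefore $\|I-M\|_F\le\sum_j2\sqrt{N_j}\le7\sqrt N$.

During stage $j$,

$$
\mathbf f^\top(O_t-P_t)\mathbf f=\operatorname{dist}(O_t\mathbf f,O_tV_j)^2\le\operatorname{dist}(\mathbf f|_{I_j},V_j)^2\le|I_j|B^2d_{N_j}^2 .
$$

The last step uses the definition of the width if $d_{N_j}<1$, and $|f(x_i)|\le B$ otherwise. Integrating gives

$$
\mathbf f^\top M\mathbf f\le2B^2\Big(md_N^2+\sum_{j\ge1}(4N_j+2)d_{N_j}^2\Big).
$$

If $N_j\ge1$, the interval $(N_{j+1},N_j]$ contains at least $(4N_j+2)/12$ integers $n$, each with $d_n\ge d_{N_j}$. These intervals are disjoint. The last stage contributes $2d_0^2$ to the sum, and (5) follows. □

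### B.2 Proof of Proposition 5.2

Expand

$$
T=|\boldsymbol\Delta|^2-y^\top My+2\zeta^\top\boldsymbol\Delta-2\zeta^\top My+\zeta^\top(I-M)\zeta .
$$

Put $s_1=B\sqrt{2\ell}$. By (F1), $|\zeta^\top\boldsymbol\Delta|\le s_1|\boldsymbol\Delta|$ and

$$
2|\zeta^\top My|\le2s_1\sqrt{\|M\|\,y^\top My}\le y^\top My+s_1^2\|M\|.
$$

The last term of $T$ has conditional mean zero, because $I-M$ has zero diagonal. Apply (F2) to it and use $\|M\|\le1+\|I-M\|_F$. With $s_2^2=CB^2\ell(1+\|I-M\|_F)$, we get

$$
|\boldsymbol\Delta|^2-2s_1|\boldsymbol\Delta|-2y^\top My-s_2^2\ \le\ T\ \le\ |\boldsymbol\Delta|^2+2s_1|\boldsymbol\Delta|+s_2^2 .
$$

Completing the squares yields

$$
|\boldsymbol\Delta|-2s_1-s_2-\sqrt{2y^\top My}\ \le\ \sqrt{T_+}\ \le\ |\boldsymbol\Delta|+s_1+s_2 .
$$

Divide by $\sqrt m$ and apply (F3) to $\Delta q$. Four events were used. □

### B.3 Proof of Proposition 5.3

Every $v\in E$ satisfies $\sum a_n^2/\min\{1,\lambda_n\}\le2$. Cauchy–Schwarz, (F2) and $\|A\|_F\le\operatorname{tr}A$ give

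$$
\max_{v\in E}(\zeta^\top v)^2\le2\zeta^\top A\zeta\le CB^2\ell\operatorname{tr}A. \tag{8}
$$

Also, $\max_{v\in E}\boldsymbol\Delta^\top v\le|\boldsymbol\Delta|\le\sqrt m\,R(q)+2B\sqrt\ell$ by (F3). This proves the upper bound.

Now let $\bar w^\pi\in\mathcal F$. Put $\mathbf w=(\bar w^\pi(x_i))_i/\sqrt m$ and $s=\max\{1,|\mathbf w|\}$. The coefficients of $\mathbf w/s$ in the full eigenbasis satisfy both constraints defining $E$. Its projection on the first $N$ eigenvectors thus lies in $E$, and the remainder has norm at most $\min\{1,\sqrt{\lambda_{N+1}}\}\le d_N$.

Let $X=|\boldsymbol\Delta^\top\mathbf w|/\sqrt m$, so that $X\le Bs$. Since $E$ is symmetric,

$$
m^{-1/2}\max_{v\in E}\boldsymbol\Delta^\top v\ \ge\ X/s-Bd_N\ \ge\ X-B(s-1)-Bd_N .
$$

By (F3), $s-1\le2\|\bar w^\pi\|_\infty\sqrt{\ell/m}$. By Hoeffding's inequality, $X\ge|\langle\Delta q,\bar w^\pi\rangle|-B\|\bar w^\pi\|_\infty\sqrt{2\ell/m}$. Combine these bounds with (8) and $1+\operatorname{tr}A\le\mathscr V_N$. Again four events were used. □

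## C PROOFS FOR SECTION 6

### C.1 Proof of Lemma 6.1

We use Theorem 2 of Spielman and Srivastava (2012), with the identity operator and parameter $1/2$. It states that if $z_1,\dots,z_k\in\mathbb R^{4n}$ satisfy $\sum_iz_iz_i^\top=I$, then some $n$ of them have Gram matrix at least $(n/k)I$.

Let $0<\tau<d_{4n}$. There are $u_1,\dots,u_k$ for which $\Sigma=k^{-1}\sum_i\phi(u_i)\otimes\phi(u_i)$ has at least $4n$ eigenvalues exceeding $\tau^2$. Let $\Pi$ project onto its top $4n$ eigenvectors, and apply the theorem to $z_i=(k\Sigma)^{-1/2}\Pi\phi(u_i)$. On the selected indices, for every coefficient vector $b$,

$$
\Big\|\sum b_i\phi(u_i)\Big\|_{\mathcal H}^2\ge k\tau^2\Big|\sum b_iz_i\Big|^2\ge n\tau^2|b|^2 .
$$

The Gram matrix $G$ of the selected features thus satisfies $G\succeq n\tau^2I$. The minimum-norm interpolant of $y\in[-\tau,\tau]^n$ has squared norm $y^\top G^{-1}y\le1$. Hence $\tau_n\ge d_{4n}$. Finally, $\tau_1=\min\{1,\sup_u\|\phi(u)\|_{\mathcal H}\}$. □

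### C.2 Proof of Theorem 6.1

For each candidate $q$ and each configuration with $\mathscr E(\mathcal F)<\infty$, write $\Delta q=f+h$ with $f\in\mathcal F$, $|f|\le B$ and $\|h\|_2\le\mathscr E(\mathcal F)+m^{-1/2}$. Intersect the events of Propositions 5.2 and 5.3, and of (F3) for $h$, over all pairs. The total failure probability is at most $18K|\Xi|e^{-\ell}=\delta$.

On this event, $\widehat R(q)\le R(q)$ for all $q$. Proposition 5.1 and the triangle inequality for the seminorm of $M$ give

$$
\sqrt{\boldsymbol\Delta^\top M\boldsymbol\Delta/m}\le CB\big(d_N+\sqrt{\mathscr V_N/m}\big)+C\sqrt{\ln(4N)}\big(\mathscr E(\mathcal F)+B\sqrt{\ell/m}\big).
$$

Both $\ln(4N)$ and $1+\|I-M\|_F$ are at most $C\mathscr V_N$. Proposition 5.2 therefore gives $\widehat R(q)\ge R(q)-\epsilon$. For a minimizer $q_*$ of $R$,

$$
R(\widehat q)-\epsilon\le\widehat R(\widehat q)\le\widehat R(q_*)\le R(q_*).
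$$

The PAC claim follows from (3) and Cauchy–Schwarz. If a kernel class contains $\bar w^\pi$, replace the first inequality by Proposition 5.3 and use (3) directly. □

### C.3 Proof of Theorem 6.2

In this section, $c>0$ depends only on $\gamma$, and $\epsilon^*=\epsilon^*_{m,\kappa}(\mathcal F)$. All MDPs have one action.

We begin with the elementary bound

$$
(\epsilon^*)^2\ge c\min\{\tau_1^2,1/m\}. \tag{9}
$$

Take one absorbing state with rewards in $\{\pm1\}$ of mean $\pm\tau/2$, and the two candidates $\pm\tau/(2(1-\gamma))$. One has zero residual. The other has residual of size $\tau$ and error $\tau\|w^\pi\|_2$. For $\tau=c\min\{\tau_1,m^{-1/2}\}$, both instances are admissible and their data laws are at total variation distance less than $1/2$. This proves (9).

The main step is the following lemma. Put $K_0=\{50\kappa/(\gamma^2(1-\gamma))\}^2$.

**Lemma C.1.** *Let $(t,\iota)$ be a finitely supported random element of $(0,1]\times\{\pm1\}$, and let $p\in(0,1]$. Define*

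$$
h_\pm=\mathbb E[t\,\mathbf 1\{\iota=\pm1\}],\qquad \Lambda=\frac{2mp}{n},\qquad \Gamma=\sum_{j\ge2}\frac{\Lambda^j}{(j-2)!}\big|\mathbb E[\iota\,t^je^{-\Lambda t}]\big|.
$$

*Suppose that $h_+\ge K_0h_-$, $nh_+\ge200$, $0<\tau<\min\{\tau_{n+1},\gamma/4\}$ and $n\Gamma\tau^4\le c_1\gamma^4$, where $c_1$ is a small universal constant. Then*

$$
\epsilon^*\ge\epsilon_0:=\gamma^2(1-\gamma)\,\tau\sqrt{ph_+}/20 .
$$

#### C.3.1 The Instances

Fix a world $\omega\in\{\pm1\}$. For $i=1,\dots,n$, independently draw a copy $(t_i,\iota_i)$ of $(t,\iota)$ and a uniform sign $\eta_i$. Put

$$
\sigma_i=\omega\iota_i,\qquad G=\{i:\iota_i=\eta_i=1\},\qquad \bar t=\frac1n\sum_{i\in G}t_i .
$$

Call the draw *good* if $\bar t\ge h_+/4$ and $n^{-1}\sum_{i:\iota_i=-1}t_i\le20h_-$. The variable $\bar t$ has mean $h_+/2$ and variance at most $h_+/(2n)$. By the inequalities of Chebyshev and Markov, the draw is good with probability at least $1-0.04-0.05=0.91$.

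**States and rewards.** The states are:

- an initial state $o$;
- a *relay*, which is a copy of $[0,1]$;
- $n$ *cells*, each a copy of $[0,1]$;
- six absorbing states $(y,z)\in\{0,\pm1\}\times\{\pm1\}$.

The reward is $(1-\gamma)z$ at $(y,z)$ and zero elsewhere. Take points $u_0,\dots,u_n$ on which $\mathcal F$ interpolates $[-\tau,\tau]^{n+1}$. Cell $i$ has feature $u_i$, and all other states have feature $u_0$.

**Behavior distribution.** Let $\tilde\mu$ give unit mass to each of $o$, the relay, $(0,1)$ and $(0,-1)$, and mass $pt_i/n$ to cell $i$. Mass is uniform within each interval. Set $\mu_{\rm b}=\tilde\mu/Z$, where $Z\in[4,5]$ is the total mass.

**Marks.** Cut the relay and every cell into $200m^2$ equal blocks. In each cell block, mark one of its two halves. In each relay block, mark one of $k_0=\lceil8/h_+\rceil$ equal parts. All these choices are uniform and independent.

Let $\nu_0$ be the uniform distribution on the union of the cells. On a good draw, let $\nu$ be $\mu_{\rm b}$ conditioned on the marked parts of the cells in $G$. Otherwise let $\nu=\nu_0$. In both cases $\mathrm d\nu/\mathrm d\nu_0\le k_0$, since on a good draw this density is at most $2/\bar t$.

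**Transitions.** State $o$ moves uniformly to the marked part of the relay. A marked relay state moves according to $\nu$, and an unmarked one according to $(\nu_0-\nu/k_0)/(1-1/k_0)$.

Let $\beta=\tau/(2\gamma)\le1/8$, $P_0(0,z)=1/4$ and $P_0(\pm1,z)=1/8$. Define

$$
P_i(y,z)=P_0(y,z)\{1+2\beta(1-\eta_i)y-\beta\sigma_i\eta_iz\}.
$$

This is a probability distribution with $P_i(y=0)=1/2$, $\mathbb Ey=\beta(1-\eta_i)$ and $\mathbb Ez=-\beta\sigma_i\eta_i$.

If $i\notin G$, all states of cell $i$ move according to $P_i$. If $i\in G$, marked states use $P_i(\cdot\mid y=0)$ and unmarked states use $P_i(\cdot\mid y\ne0)$. Because $\eta_i=1$ on $G$, this conditioning changes neither mean.

**Candidates.** For $s=\pm1$, let $q_s(y,z)=z+sy$. Let $q_s$ equal $s\tau/2$ on the cells, $s\gamma\tau/2$ on the relay, and $s\gamma^2\tau/2$ at $o$. Apart from the data, the selector's inputs are the same in all instances.

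#### C.3.2 A PAC Selector Identifies the World

Direct calculation gives $\Delta q_s=(s+\sigma_i)\eta_i\tau/2$ on cell $i$, and $\Delta q_s=0$ on the rest of the support of $\mu_{\rm b}$. Thus Assumption 3.3 holds. Assumption 3.2 holds because $|q_s|\le2$.

Suppose the draw is good. The policy visits $o$, then the marked relay, then a state drawn from $\nu$, and then $(0,\pm1)$. Assumption 3.1 therefore holds, with

$$
\|w^\pi\|_2^2\le Z\Big\{1+k_0+\frac2{p\bar t}+\frac1{(1-\gamma)^2}\Big\}\le\frac{100}{(1-\gamma)^2ph_+}.
$$

Since $\sigma_i=\omega$ on $G$, we have $J^\pi=-\gamma^3\beta\omega=\mathscr J(q_{-\omega})$. The error of $q_\omega$ is thus $\gamma^2\tau$.

The residual of $q_{-\omega}$ is supported on the cells with $\iota_i=-1$, so $R(q_{-\omega})^2\le5\tau^2ph_-$. With $\epsilon=\epsilon_0$, the right side of (4) is at most

$$
\frac{10}{1-\gamma}\Big(\kappa\tau\sqrt{5/K_0}+\frac{\epsilon_0}{\sqrt{ph_+}}\Big)<\gamma^2\tau .
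$$

Let $\mathbb P_\omega$ be the law of the data, averaged over the draw and the marks. A $(\kappa,\epsilon_0,\delta)$-PAC selector must output $q_{-\omega}$ with $\mathbb P_\omega$-probability at least $0.91\cdot3/4>0.68$. This forces

$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)>0.36. \tag{10}
$$

#### C.3.3 The Worlds Are Indistinguishable

**Removing the marks.** Fix the draw. Define the *averaged MDP*, in which $o$ moves uniformly to the relay, the relay moves by $\nu_0$, and cell $i$ moves by $P_i$.

Consider the likelihood ratio of one transition $(x,x')$ against the averaged MDP. It depends only on the marks of the blocks containing $x$ and $x'$. It has mean one over the marks:

- from $o$, it equals $k_0\mathbf 1\{x'\text{ marked}\}$;
- from the relay, the two transition laws average to $\nu_0$ with weights $1/k_0$ and $1-1/k_0$;
- from a cell in $G$, it equals $2\cdot\mathbf 1\{x\text{ marked}\Leftrightarrow y=0\}$;
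- from any other state, it equals one.

Marks in distinct blocks are independent. The mark-averaged likelihood ratio of the sample is therefore one unless two transitions touch the same block. In the averaged MDP, that event has probability at most $\binom{2m}{2}/(200m^2)\le0.01$. Passing to the averaged MDP costs at most $0.01$ in total variation in each world.

**Poissonization.** Observe instead a Poisson process of transitions whose starting states have intensity $2m\tilde\mu$. Its expected size is at least $8m$, so it has fewer than $m$ points with probability at most $e^{-8m}(8e)^m<0.01$. Otherwise, a random subsample reproduces the $m$ i.i.d. transitions.

The part of this process starting outside the cells has a fixed law and is independent of the rest. The $n$ parts starting in the cells are i.i.d., and positions within a cell carry no information.

**One cell.** Let $\mathrm L(P,Q)=\int(P-Q)^2/(P+Q)$ and $\mathrm H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. We use $\mathrm{TV}^2\le\mathrm H^2\le\mathrm L\le2\mathrm H^2$ and $\mathrm H^2\le\chi^2$.

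Write $P_i=\bar P\,(1+\eta_ig_{\sigma_i})$, where

$$
\bar P=P_0\,(1+2\beta y),\qquad g_\sigma=-\frac{\beta(2y+\sigma z)}{1+2\beta y}.
$$

Under $\bar P$, the function $g_\sigma$ has mean zero and second moment $v_\sigma\le16\beta^2$.

Let $Q^j_\sigma$ be the law of $j$ successors from a cell with $\sigma_i=\sigma$, averaged over $\eta_i$. For $j\le1$, it does not depend on $\sigma$. In general,

$$
\chi^2(Q_\sigma^j\,\|\,\bar P^{\otimes j})=\tfrac12\{(1+v_\sigma)^j+(1-v_\sigma)^j\}-1\le\cosh(16j\beta^2)-1 .
$$

When $16j\beta^2\le1$, combine this with the triangle inequality for $\mathrm H$. Otherwise use $\mathrm L\le2$. For all $j$, the result is

$$
\mathrm L(Q_+^j,Q_-^j)\le C\beta^4j(j-1).
$$

Put $\pi_\pm(j)=\mathbb E[\mathbf 1\{\iota=\pm1\}e^{-\Lambda t}(\Lambda t)^j/j!]$. In world $\omega$, the law of one cell's data, restricted to count $j$, is $\pi_+(j)Q^j_\omega+\pi_-(j)Q^j_{-\omega}$. Both the sum and the difference of these laws over the two worlds factorize. Their divergence $\mathrm L$ is therefore

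$$
\sum_j\frac{(\pi_+(j)-\pi_-(j))^2}{\pi_+(j)+\pi_-(j)}\,\mathrm L(Q_+^j,Q_-^j)\le C\beta^4\sum_jj(j-1)\,|\pi_+(j)-\pi_-(j)|=C\beta^4\Gamma .
$$

Since $\mathrm H^2$ is subadditive over independent cells,

$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.04+\sqrt{Cn\beta^4\Gamma}.
$$

For small $c_1$, this contradicts (10). Lemma C.1 is proved. □

#### C.3.4 Choosing the Prior

By (9), it suffices to prove Theorem 6.2 with $\tau_{n+1}$ in place of $\tau_n$, since shifting the index only changes $c$. We may assume $\tau_{n+1}>0$.

**First term.** If $n<200$, use (9). Otherwise take $t=\iota=p=1$. Then $h_+=1$, $h_-=0$ and $\Gamma=4m^2/n^2$. Lemma C.1 applies with $\tau^2=c\min\{\tau_{n+1}^2,\sqrt n/m\}$.

**Second term.** Let $k=\lceil\log_2(2n)\rceil$ and $a_0=1/(4K_0k^2)$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$
U(x)=T_k\Big(\frac{1+a_0-2x}{1-a_0}\Big).
$$

Let $a_0<a_1<\dots<a_k=1$ be its extremal points on $[a_0,1]$, so that $U(a_i)=(-1)^i$.

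The Lagrange weights $b_i=\prod_{i'\ne i}a_{i'}/(a_{i'}-a_i)$ have sign $(-1)^i$. They satisfy $\sum_ib_iF(a_i)=F(0)$ for every polynomial $F$ of degree at most $k$. In particular,

$$
\sum_ib_i=1,\qquad \sum_i|b_i|=U(0)=\cosh(2k\operatorname{artanh}\sqrt{a_0}).
$$

Let $(t,\iota)=(a_i,(-1)^i)$ with probability proportional to $|b_i|/a_i$. Then $\mathbb E[\iota t^j]=0$ for $2\le j\le k+1$, and

$$
\frac{h_+}{h_-}=\frac{U(0)+1}{U(0)-1}=\coth^2(k\operatorname{artanh}\sqrt{a_0})\ge\frac1{4k^2a_0}=K_0 .
$$

Moreover, $h_+\ge\mathbb E[t]/2\ge a_0/2$.

Take $p=\min\{1,n/(4m)\}$, so that $\Lambda\le1/2$. Taylor expansion of $e^{-\Lambda t}$ and the vanishing moments give $|\mathbb E[\iota t^je^{-\Lambda t}]|\le\Lambda^{(k+2-j)_+}$ for all $j\ge2$. Hence $\Gamma\le e\,2^{-k-2}\le1/n$.

If $na_0\ge400$, Lemma C.1 applies with $\tau=c\,\tau_{n+1}$ and yields

$$
(\epsilon^*)^2\ge c\,\tau_{n+1}^2\,p\,a_0 .
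$$

If $na_0<400$, then $pa_0\le100/m$, and the same bound follows from (9). Since $a_0\ge c/(\kappa^2\ln^2(2n))$, this is the second term. □

### C.4 Proof of Corollary 6.1

The upper bound is Theorem 6.1 with the single configuration that attains (1).

For the lower bound, put $W=C'\kappa^2\ln^2(2m)\,\epsilon^*_{m,\kappa}(\mathcal F)^2$, with $C'$ large enough in terms of $\gamma$ and $a$. We claim that for $1\le N\le m$,

$$
\frac1m\le W,\qquad \min\Big\{d_N^2,\frac{\sqrt N}m\Big\}\le W,\qquad \frac{Nd_N^2}m\le W. \tag{11}
$$

The first inequality, and the other two for $N<a$, follow from (9) and $\tau_1\ge1/a$. For $N\ge a$, apply Theorem 6.2 with $n=\lfloor N/a\rfloor\ge N/(2a)$, using $d_N\le d_{an}\le a\tau_n$.

The first and third inequalities give $m^{-1}\sum_{n=0}^md_n^2\le(2+\ln m)W$.

Let $N$ be the smallest index in $[1,m]$ with $d_N^2\le\sqrt N/m$, or $N=m$ if there is none. Then $\sqrt N/m\le2W$. For $N=1$ this follows from the first inequality in (11), and for $N>1$ from the second one applied at $N-1$. Also $d_N^2\le2W$, either by the choice of $N$ or by the third inequality at $N=m$. Hence $\rho_m(\mathcal F)^2\le(6+\ln m)W$. □

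### C.5 Proof of Corollary 6.2

In each case we apply Theorem 6.1 with the stated $N$ and Theorem 6.2 with the stated $n$.

1. The normalized Gram matrix has trace at most one, so $d_n^2\le1/(n+1)$ and $\mathscr V_N\le C\sqrt N$. If $D<\infty$, then $d_D=0$. Orthonormal features give $\tau_n\ge n^{-1/2}$ for $n\le D$. Take $N=n=\min\{D,\lceil m^{2/3}\rceil\}$ and use the first term of Theorem 6.2.

2. Piecewise Taylor approximation gives $d_n\lesssim n^{-\alpha/D}$, and disjointly supported bumps give $\tau_n\gtrsim n^{-\alpha/D}$. If $\alpha\ge D/4$, then $\mathscr V_N\lesssim\sqrt N$. Take $N=n=\lceil m^{2D/(4\alpha+D)}\rceil$ and use the first term. If $\alpha<D/4$, then $\mathscr V_m\lesssim m^{1-2\alpha/D}$. Take $N=n=m$ and use the second term.

3. Here $d_D=0$, $\mathscr V_D\le2D$ and $\tau_D=1$. Take $N=n=D$ and use the second term. □
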